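# The Value of Measurement Passing When Sensors Can Randomize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ sensors each sends $k$ measurements to a fusion center, with the aim of maximizing a monotone submodular function. Each sensor may also pass $m$ measurements to its successors. The best deterministic guarantee is $1/2+1/(4n-2)$ for every $m\ge k$, so passing more than $k$ measurements gains nothing in the worst case. We show that this changes when the sensors randomize, provided that they know $n$, solve their local problems exactly, and face an instance fixed in advance. If all measurements can be passed, the optimal guarantee in expectation is $1/2+e^{-\Theta(\sqrt{\log n})}$. This margin vanishes, but more slowly than any power of $n$. For every finite $m$, with local sets of unrestricted size, the optimal margin is $\Theta(1/n+\min\{m/k,(\log n)/n\})$.

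## I. Introduction

Sensors often collect far more data than they can transmit to a fusion center, while communication among the sensors is comparatively cheap. A designer would like to know how much estimation quality this cheaper communication can buy.

When quality is monotone submodular and the sensors decide in sequence, the greedy algorithm attains half of the optimum [2]. Grimsman, Kirchner, Hespanha and Marden [1] introduced *measurement passing*: besides selecting $k$ measurements, each of $n$ sensors hands $m$ measurements to later sensors, which may select them. They proved that the optimal deterministic guarantee is $n/(2n-1)$ for all $m\ge k$. In their worst case, the last sensor makes all earlier selections redundant. Building that instance requires knowing what the earlier sensors will select.

Randomization has been studied in neighboring models. Greedy beats $1/2$ by a constant if the order is random [3]. In adversarial order, no efficient algorithm for online submodular welfare does so unless $\mathrm{NP}=\mathrm{RP}$ [4]. Huang et al. [5] proved a $K/(2K-1)$ barrier for small-memory streaming over a partition matroid of rank $K$. Feldman et al. [6] proved a $1/2+O(\log^2p/p)$ barrier for $p$ players who send short messages and share one cardinality constraint. These barriers rely on earlier options being lost, which cannot happen if everything is passed. Old elements do remain available in consistent submodular maximization. There, randomization attains $2/3$ [7], or $2-\sqrt2$ with polynomially many queries [8], up to an arbitrarily small loss. That model, however, allows selections to be withdrawn.

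This paper asks what passing is worth to sensors that randomize. Theorem 1 treats unlimited passing and shows that the optimal margin over $1/2$ is $e^{-\Theta(\sqrt{\log n})}$. For $k=1$, this is the online problem in which elements arrive over $n$ rounds and never expire, and one element is irrevocably chosen per round. To our knowledge, no earlier guarantee for this problem exceeds $n/(2n-1)$, and no earlier result rules out a constant margin.

Theorem 2 determines the margin for every finite $m$ up to an absolute constant factor. The table summarizes the optimal margins, for sensors that know $n$ and have unrestricted local computation.

| | $m=0$ | $k\le m<\infty$ | $m=\infty$ |
|---|---|---|---|
| Deterministic [1] | $0$ | $1/(4n-2)$ | $1/(4n-2)$ |
| Randomized | $\Theta(1/n)$ | $\Theta((\log n)/n)$ | $e^{-\Theta(\sqrt{\log n})}$ |

Several ingredients come from earlier work. Sampling from an oversized greedy solution to hedge against future arrivals appears in [7], [8]. Lemma 3 is a weighted version of the two-stage guarantee in [7], and it uses an auxiliary potential in the spirit of [9]. The hard instance for finite $m$ adapts the coverage construction of [6]. The main new ingredients are hedging on many scales at once, and an instance that reveals its optimum so gradually that returning to old measurements does not pay.

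## II. Model

An instance $I=(f,S_1,\dots,S_n)$ consists of finite measurement sets $S_i$ and a monotone submodular function $f$ with $f(\emptyset)=0$. We write $(A)^k$ for the family of subsets of $A$ of size at most $k$, and $x_{a:b}=x_a\cup\dots\cup x_b$. Marginal values are $\Delta(A|B)=f(A\cup B)-f(B)$, with commas denoting unions. The benchmark is
$$\mathrm{OPT}=\max_{o_i\in(S_i)^k}f(o_{1:n}).$$

### A. Measurement Sharing

The sensors act in order. Sensor $i$ selects $x_i\in(S_i\cup z_{1:i-1})^k$ and passes $z_i\in(S_i)^m$, where $m=\infty$ is allowed. Both are transmitted as lists of slots, some of which may be blank. A sensor knows $n$, $k$, $m$, its position, its own set, all earlier transmissions, and $f$ on subsets of the measurements it has seen. As in Theorems 1 and 2 of [1], local optimization problems are solved exactly. Let $X_t=x_{1:t}$.

The deterministic barrier of [1] also holds for $m=\infty$. Give each of the first $n-1$ sensors $nk$ measurements that cover distinct unit items, and suppose these sensors select $s\le k(n-1)$ items. Give the last sensor $k$ measurements, each covering those $s$ items and one new item. The ratio is at most $(s+k)/(s+nk)\le n/(2n-1)$.

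### B. Randomized Policies

A randomized policy is a distribution over deterministic policies, and the instance does not depend on the draw. We study
$$\Gamma(n,k,m)=\sup_\pi\ \inf_{I:\,\mathrm{OPT}>0}\frac{\mathbb E f(X_n)}{\mathrm{OPT}}.$$

Our main policy uses the parameters
$$L_t=\left\lceil1000\sqrt{1+\ln(n+1-t)}\right\rceil,\qquad b_t=\left\lceil\frac{n+1-t}{16}\right\rceil,\qquad \eta_t=\frac1{32(2^{L_t}-1)}.$$
For $1\le j\le L_t$, let $\epsilon_j=2^{-j-2}$ and $\nu_{t,j}=\eta_t/\epsilon_j$. Note that $\sum_j\nu_{t,j}=1/4$.

**Definition 1 (Layered Greedy Policy).** Sensor $t$ passes all of $S_t$. Starting from $Y=\emptyset$, it builds layers $j=L_t,\dots,1$ in that order. Layer $j$ consists of $b_t$ candidates, each chosen by
$$y\in\arg\max_{\tilde y\in(S_{1:t})^k}\ \Delta(\tilde y|X_{t-1})+\epsilon_j\Delta(\tilde y|X_{t-1},Y)\tag{1}$$
and then added to $Y$. With probability $\nu_{t,j}$, the selection $x_t$ is a uniformly random candidate of layer $j$. With the remaining probability $3/4$, it maximizes $\Delta(\cdot|X_{t-1})$ over $(S_{1:t})^k$.

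Later layers put more weight on differing from the earlier candidates, and they are selected less often. The policy needs only private randomness, and it runs in polynomial time for fixed $k$.

## III. Benchmarking Randomized Policies

We first consider unlimited passing.

**Theorem 1.** *There are absolute constants $K_1,K_2,n_0>0$ such that, for all $n\ge n_0$ and $k\ge1$,*
$$\Gamma(n,k,\infty)\ge\tfrac12+e^{-K_1\sqrt{\ln n}},\tag{2}$$
$$\Gamma(n,k,\infty)\le\tfrac12+e^{-K_2\sqrt{\ln n}}.\tag{3}$$
*The layered greedy policy attains (2), even against the stronger benchmark that allows $o_i\in(S_{1:i})^k$. The bound (3) holds even for weighted coverage functions and disjoint local sets.*

Informally, the gain from hedging on $L$ layers is proportional to $L$, while its cost is paid only once. A margin of about $2^{-L}$ can therefore be sustained while the number of remaining sensors changes by a factor $e^{\Omega(L)}$. Combining these ranges gives $\log n\approx L^2$. We have not optimized the constants, and the advantage over deterministic policies is asymptotic.

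The second result shows how much of this advantage survives a limit on passing.

**Theorem 2.** *Let $n\ge2$, $k\ge1$ and $0\le m<\infty$. Put $r=\min\{m/k,\ \max(\ln n-2,0)/(4n)\}$. Then*
$$\Gamma(n,k,m)\ge\frac{1+r}{2+r}+\frac1{16(n+1)},\tag{4}$$
$$\Gamma(n,k,m)\le\min\left\{\frac{k+m}{2k+m}+\frac1{2n},\ \ \frac12+\frac{\ln(n-1)+6}{8(n-1)}\right\}.\tag{5}$$
*In particular, $\Gamma(n,k,m)-1/2=\Theta(1/n+\min\{m/k,(\ln n)/n\})$, with absolute constants.*

The policy behind (4) uses shared randomness, and we do not claim that it is efficient. There is no conflict between (2) and the fact that (5) holds for arbitrarily large $m$, because the instances behind (5) have $|S_i|$ much larger than $m$.

In both proofs, $o_1,\dots,o_n$ is an optimal solution and $O_s=o_{s+1:n}$. For the upper bounds we analyze deterministic policies on a random instance, which suffices by averaging. Measurements in those instances are events, and $f$ is the probability of their union.

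### A. Proof for Theorem 1

For the layered greedy policy, define
$$g_t=\Delta(x_t|X_{t-1}),\qquad r_t=\Delta(x_t|X_{t-1},O_t),\qquad D_t=\Delta(O_{t-1}|X_{t-1}),$$
$$c_{s,t}=\Delta(o_s|X_{t-1},O_s)\qquad(s\le t\le n+1).$$

**Lemma 1.** *Suppose $o_s\in(S_{1:s})^k$ for all $s$. There are numbers $W_{s,t}\ge0$ with*
$$\sum_{t=s}^nW_{s,t}\ge\tfrac14+\tfrac7{16}L_s\eta_s\tag{6}$$
*such that, for every $t\le n$ and $M\in[0,3/4]$,*
$$\mathbb E\Big[(\tfrac34-M)c_{t,t}+\sum_{s\le t}W_{s,t}c_{s,t}\Big]\le\mathbb E\Big[(1-M)g_t+\frac{\eta_t}{b_t}D_t+\tfrac38r_t\Big].\tag{7}$$

The hard instance uses a terminating renewal process. For $0<\varepsilon\le1/4$, let
$$p=\frac{\varepsilon}{2+\varepsilon},\qquad q=1-p,\qquad\Phi(d)=\frac{\varepsilon}{(1+\varepsilon)^{d+1}-1}.$$
Define a random finite set $B$ of positive integers whose first point is $1$. Each point is the last with probability $p$. Otherwise the next point follows after an independent gap, which exceeds $d$ with probability $\Phi(d)$ for $d=0,1,\dots$.

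**Lemma 2.** *There is an integer $H=O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ with $\Pr(\max B>H)\le\varepsilon$.*

Both lemmas are proved in the Appendix.

#### 1) Equation (2)

Let $G$, $R$ and $C$ be the expectations of $\sum_tg_t$, $\sum_tr_t$ and $\sum_tc_{t,t}$, so that $G=\mathbb Ef(X_n)$. The definitions give $D_t-D_{t+1}=c_{t,t}+g_t-r_t$ and $D_{n+1}=0$. Hence
$$\mathrm{OPT}=C+G-R,\qquad D_t\le\sum_{s\ge t}(c_{s,s}+g_s).\tag{8}$$
By submodularity, $c_{s,t}$ is nonincreasing in $t$. Also $\sum_sc_{s,n+1}=\Delta(O_0|X_n)\ge\mathrm{OPT}-f(X_n)$, so
$$\mathbb E\sum_s(c_{s,s}-c_{s,n+1})\le R.\tag{9}$$

Set $M_s=\sum_{t\le s}\eta_t/b_t$. The indices $t$ with $L_t=L$ form an interval on which $\ln(n+1-t)$ varies by at most $2L/10^6$. Since $L\ge1000$, the sum of $1/(n+1-t)$ over this interval is at most $1+2L/10^6\le L/500$. Raising $L$ by one at least halves $\eta$. Therefore
$$M_s\le\frac{16}{500}\,\eta_s\sum_{i\ge0}2^{-i}(L_s+i)\le\tfrac18L_s\eta_s\le\tfrac1{256}.$$
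As $\eta_s\ge\eta_1$, (6) gives $\sum_tW_{s,t}\ge\omega_s:=\frac14+2M_s+\eta_1$. Note that $\omega_s\le1/2$.

Sum (7) over $t$ with $M=M_t$. Bounding $D_t$ by (8) and using $c_{s,t}\ge c_{s,n+1}$, we obtain
$$\mathbb E\sum_s\left[(\tfrac34-2M_s)c_{s,s}+\omega_sc_{s,n+1}\right]\le G+\tfrac38R.$$
By (9), the left side is at least $(1+\eta_1)C-R/2$. Thus $(1+\eta_1)(C-R)\le G$, and (8) yields
$$\frac G{\mathrm{OPT}}\ge\frac{1+\eta_1}{2+\eta_1}\ge\frac12+\frac{\eta_1}6.$$
Since $\eta_1=2^{-O(\sqrt{\ln n})}$, this proves (2).

#### 2) Equation (3)

*The instance.* Take $H$ from Lemma 2 and define
$$A_s=\mathbb E\big[q^{|B\cap[1,s]|}\mathbf 1\{s\in B\}\big],\qquad Z=H(1+\varepsilon)^H,\qquad n_s=\lceil ZA_s(1+\varepsilon)^{-s}\rceil.$$
Here $0<A_s\le1$, and
$$p\sum_sA_s=p\sum_{j\ge1}q^{2j-1}=\frac q{1+q}\le\frac12.\tag{10}$$
The sensors form consecutive groups $s=1,\dots,H$, where group $s$ has $n_s$ sensors.

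Consider a complete $Q$-ary tree with levels $1,\dots,H+1$, labeled at random from the root down. A node at level $t\le H$ carries a copy of $B\cap[1,t]$, and a leaf $\ell$ carries a copy $B_\ell$ of all of $B$. Children draw their labels independently from the conditional law given their parent's label. Let $U$ be independent and uniform on $(0,1]$. For $s\le H$, a leaf $\ell$ and $1\le c\le kn_s$, the measurement $(s,\ell,c)$ is the event
$$\{\max B_\ell=s,\ \ \lceil kn_sU\rceil=c\}.$$
This defines one fixed function $f$.

The only randomness in the instance is a uniformly chosen leaf $\ell^*$. Let $v_1,\dots,v_{H+1}=\ell^*$ be its path from the root. Sensor number $a$ of group $s$ holds all $(s,\ell,c)$ with $\ell$ in the subtree of $v_s$ and $k(a-1)<c\le ka$. It is feasible to select all the measurements $(s,\ell^*,c)$, so $\mathrm{OPT}\ge1-\varepsilon$.

*What a policy can cover.* The selections of group $t$ depend only on $v_t$. Thus, with probability at least $1-k\sum_sn_s/Q$, no group $t$ selects a measurement whose leaf lies in the subtree of $v_{t+1}$. Fix such an $\ell^*$, and with it all selections. From now on, probabilities refer to the labels and $U$.

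Suppose group $t$ selects $(s,\ell,c)$. Let $u$ be the level of the deepest common ancestor of $\ell$ and $\ell^*$, so that $s\le u\le t$. Condition on $U$ and on $B^*=B_{\ell^*}$, which determines the labels on the path. Call the measurement *live* if $\lceil kn_sU\rceil=c$ and $s=\max(B^*\cap[1,u])$.

A measurement that is not live cannot occur. With $d=u-s$, a live one fails to occur with conditional probability
$$\frac{q\Phi(d)}{p+q\Phi(d)}=\frac1{1+\lambda_d}\ge e^{-\lambda_d},\qquad\lambda_d:=\frac p{q\Phi(d)}=\frac{(1+\varepsilon)^{d+1}-1}2.$$

The families of measurements with different values of $u$ are conditionally independent. Live measurements with the same $u$ have the same $s$. In the subtrees that leave the path at $v_u$, give each edge an independent coin. Heads means that the child's label gains a point after $s$, if the parent's label has none. A live measurement fails exactly when some coin on its path shows heads. Increasing events of independent coins are positively correlated (Harris's inequality [10]). Consequently,
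$$1-f(X_n)\ge\mathbb Ee^{-\Lambda},$$
where $\Lambda$ is the sum of $\lambda_d$ over the live selected measurements.

Let $N=|B^*|$, so that $\Pr(N=j)=pq^{j-1}$. Since $\ln(1/q)\ge p$, we have $e^{-\Lambda}\ge q^N(1+pN-\Lambda)$. Moreover, $\mathbb Eq^N=q/(1+q)$ and $\mathbb E[pNq^N]=q/(1+q)^2$. It follows that
$$f(X_n)\le\frac1{(1+q)^2}+\mathbb E[q^N\Lambda].\tag{11}$$

*The contribution of one selection.* For $(s,\ell,c)$ to be live, $s$ must be a point of $B^*$ that is either last or followed by a gap exceeding $d$. In the second case, the number of further points is distributed as $N$. The measurement therefore contributes
$$\frac{A_s}{kn_s}\Big(p+q\Phi(d)\frac q{1+q}\Big)\lambda_d\ \le\ \frac{pA_s}{kn_s}\Big(\lambda_d+\frac12\Big)\ \le\ \frac{p(1+\varepsilon)^{t+1}}{2kZ}$$
to $\mathbb E[q^N\Lambda]$. This bound depends only on the group $t$ that makes the selection. Summing over the at most $kn_t$ selections of each group and using (10),
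$$\mathbb E[q^N\Lambda]\le\frac{p(1+\varepsilon)}2\sum_{t\le H}\Big(A_t+\frac1H\Big)\le\frac{1+\varepsilon}2\Big(\frac12+p\Big)\le\frac{(1+\varepsilon)^2}4.$$
Since $1/(1+q)\le(1+\varepsilon)/2$, (11) gives $f(X_n)\le(1+\varepsilon)^2/2$. Letting $Q\to\infty$, no policy guarantees more than
$$\frac{(1+\varepsilon)^2}{2(1-\varepsilon)}\le\frac12+3\varepsilon.$$

The number of sensors is at most $2H^2e^{\varepsilon H}\le\exp(K\ln^2(1/\varepsilon))$ for an absolute constant $K$. For large $n$, take $\varepsilon=e^{-\sqrt{(\ln n)/K}}$ and add sensors with empty sets at the front. This proves (3). ∎

### B. Proof for Theorem 2

The policy moves a little selection capacity from late sensors to early ones. Let $\delta=r/(2(2+r))$. For $0\le i\le n$, write $T=n+1-i$ and set
$$\gamma_i=\frac12+\delta+\frac1{16T}.$$
Then $\gamma_0$ is the right side of (4). Since $r<1/80$, all $\gamma_i$ lie in $(1/2,3/4)$. Put $a_n=0$, and for $1\le i<n$ define $a_i$ by
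$$(1-\gamma_i)a_i=2\gamma_i-1-\frac1{4(T+1)}=2\delta-\frac{T-1}{8T(T+1)}.\tag{12}$$
Let $J_i\in\{0,1,2\}$ have mean $1+a_i$ and be supported on two consecutive integers.

**Lemma 3.** *Let $1\le i<n$, and let $g$ be monotone submodular with $g(\emptyset)=0$. There is a distribution $\mu$ on $(S_i)^k$, determined by the values of $g$ on subsets of $S_i$, with the following property. For independent draws $u_1,u_2\sim\mu$ and $J_i$, every $o\in(S_i)^k$, and every set $O$,*
$$\mathbb E\big[\gamma_i\,g(u_{1:J_i}\cup O)+(1-\gamma_i)\,g(u_{1:J_i})\big]\ge\gamma_{i-1}\,g(o\cup O).$$

The proof is in the Appendix.

#### 1) Equation (4)

We first record three properties of the $a_i$.

- We have $a_i\le r$. Indeed, $(1-\gamma_i)r=2\delta-r/(16T)$, and $(T-1)/(T+1)\ge1/3$ for $T\ge2$.
- The positive $a_i$ come first, because $(T-1)/(T(T+1))$ is nonincreasing for $T\ge2$.
- We have $\sum_ia_i\le0$. Indeed, $\sum_{T\le n}\frac{T-1}{T(T+1)}\ge\max(\ln n-2,0)\ge16\delta n$, so the terms in (12) have a nonpositive sum. Dividing by $1-\gamma_i$ gives the later, nonpositive terms more weight.

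*Lists.* Each sensor builds a list of $2k$ positions. Position $j$ of list $i$ has weight $k(1+a_i)-j+1$, truncated to $[0,1]$. Let $\tilde X_i$ be the set of measurements obtained by sampling each position of the first $i$ lists independently, with probability equal to its weight. Sensor $i<n$ applies Lemma 3 to
$$g(A)=\mathbb E\big[\Delta(A|\tilde X_{i-1})\ \big|\ \text{the first } i-1\text{ lists}\big].$$
It draws $u_1,u_2$, pads each to $k$ positions with blanks, shuffles each, and lists $u_1$ before $u_2$. Sensor $n$ lists a maximizer of $g$ over $(S_n)^k$.

We use the sampling inequality of [11, Lemma 2.2]: if $h$ is submodular and a random $A'\subseteq A$ contains each element with probability $\alpha$, then $\mathbb Eh(A')\ge(1-\alpha)h(\emptyset)+\alpha h(A)$. By this inequality, Lemma 3 remains true when $u_{1:J_i}$ is replaced by the sampled part of list $i$. Taking $o=o_i$ and $O=O_i$ shows that
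$$\Psi_i=\mathbb E\big[\gamma_if(\tilde X_i\cup O_i)+(1-\gamma_i)f(\tilde X_i)\big]$$
satisfies $\Psi_i\ge\Psi_{i-1}$ for $i<n$. The same holds for $i=n$, because the last sensor maximizes $g$. Hence $\mathbb Ef(\tilde X_n)\ge\gamma_0\mathrm{OPT}$.

*Meeting the capacities.* The weights sum to at most $nk$ and do not depend on the instance. Using the shared randomness, round them in advance by pipage rounding [12]. While two weights are fractional, transfer a mean-zero amount between them so that one becomes $0$ or $1$. Round any last fractional weight by itself, preserving its mean.

At most $nk$ positions end at weight $1$, and we call them *chosen*. The multilinear extension of a submodular function is convex along each transfer. So, for any fixed lists, the chosen measurements have expected value at least $\mathbb Ef(\tilde X_n)$.

A sensor with $a_i>0$ selects its first $k$ positions and passes its other $\lceil ka_i\rceil\le m$ positions of positive weight. Every other sensor selects its chosen positions and passes its one fractional position, if it has one. It fills its free slots with chosen positions left over from the first kind of sensor. Those sensors come first, so every chosen position is delivered. If $m=0$, then all $a_i\le0$, and each sensor simply selects its first $k$ positions.

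In all cases, later sensors see every position of positive weight, so they can evaluate $g$ without reference to the rounding. This proves (4).

#### 2) Equation (5)

Fix $h_1,\dots,h_{n-1}>0$. For $j\le Q$, take independent bits $\xi_{i,j}$ with $\Pr(\xi_{i,j}=0)=e^{-h_i}$ for $i<n$, and let $\xi_{n,j}=1$. Let $U$ be independent and uniform on $\{1,\dots,k\}$.

The instance is given by independent uniform indices $j_1,\dots,j_n\le Q$. Sensor $i$ holds the events
$$(i,j,c)=\{\xi_{1,j_1}=\dots=\xi_{i-1,j_{i-1}}=0,\ \ \xi_{i,j}=1,\ \ U=c\}.$$
The events $(i,j_i,c)$ partition the space, so $\mathrm{OPT}=1$. What sensor $i$ sees is independent of $j_i$. Thus, with probability at least $1-n(k+m)/Q$, none of these events is selected or passed. As we let $Q\to\infty$, it suffices to treat this case.

Let $k\beta_s$ be the number of selected measurements from $S_s$. Then $\beta_s\le1+m/k$ and $\sum_s\beta_s\le n$. Condition on $U$ and on the first $i$ with $\xi_{i,j_i}=1$, and apply Jensen's inequality over $U$. This gives
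$$1-f(X_n)\ge\sum_{i<n}(e^{h_i}-1)\exp\Big(-\sum_{s\le i}h_s(1+\beta_s)\Big).\tag{13}$$

First choose $e^{h_s}=(n+1-s)/(n-s)$. The trapezoid rule overestimates the integral of a convex function, so
$$1-f(X_n)\ge\frac1n\sum_{i<n}\Big(1-\frac in\Big)^{1+m/k}\ge\frac1{2+m/k}-\frac1{2n}.$$
This is the first bound in (5).

Next choose $h_s=1/(2(n-s))$, and put $N=n-1$. Apply the AM–GM inequality to (13), together with $e^h-1\ge he^{h/2}$:
$$N\ln\frac{1-f(X_n)}N\ge-N\ln2-\ln N!+\tfrac14\ln N-N-\tfrac12.$$
Since $\ln N!\le(N+\frac12)\ln N-N+1$, we obtain
$$1-f(X_n)\ge\frac12\exp\Big(-\frac{\ln N+6}{4N}\Big)\ge\frac12-\frac{\ln N+6}{8N},$$
which is the second bound. ∎

## IV. Conclusion

For deterministic sensors, passing $k$ measurements gives the same guarantee as passing all of them. For randomized sensors, the two margins differ by a factor $n^{1-o(1)}$, although even unlimited passing cannot keep the guarantee bounded away from $1/2$. The constant in the exponent of Theorem 1 remains open. So does the coefficient of $(\ln n)/n$ for finite $m\ge k$, which Theorem 2 places between $1/16$ and $1/8$.

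## Appendix

### A. Proof for Lemma 1

*The weights.* For $0<\epsilon\le1/8$, define
$$\theta_t(\epsilon)=\frac1{1+\epsilon(n-t)/2},\qquad P_{s,t}(\epsilon)=\Big(1-\frac\epsilon2\Big)\prod_{u=s}^{t-1}(1-\theta_u(\epsilon)),$$
and let $p_{s,t}=P_{s,t}-P_{s,t+1}=\theta_tP_{s,t}$. We have $\sum_{s\le t}P_{s,t}\le1/\theta_t$ by induction on $t$, because $(1-\theta_t)/\theta_t+1-\epsilon/2=1/\theta_{t+1}$. Hence
$$0\le p_{s,t}\le\theta_t,\qquad\sum_{s\le t}p_{s,t}\le1.\tag{14}$$

Write $\langle\varphi\rangle_t=\sum_j\nu_{t,j}\varphi(\epsilon_j)$, and set $W_{s,t}=\langle(1+\epsilon)p_{s,t}\rangle_t$. The weights $\nu_{t,\cdot}$ have total mass $1/4$. Their mass on $\{\epsilon\ge\epsilon_j\}$ is $\frac14\min\{1,(2^j-1)/(2^{L_t}-1)\}$, which is nondecreasing in $t$. Thus $\langle\varphi\rangle_t\le\langle\varphi\rangle_{t+1}$ for every nondecreasing $\varphi$.

The function $(1+\epsilon)P_{s,t}(\epsilon)$ is nondecreasing, and $P_{s,n+1}=0$. Summation by parts therefore gives
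$$\sum_{t=s}^nW_{s,t}\ge\big\langle(1+\epsilon)(1-\epsilon/2)\big\rangle_s=\frac14+\eta_s\sum_{j\le L_s}\frac{1-\epsilon_j}2,$$
which implies (6).

*One layer.* Fix $t$ and condition on $X=X_{t-1}$. We drop the subscript $t$ from $L,b,\eta,\nu$. Let $Y_j$ be the union of the layers $L,\dots,j$, with $Y_{L+1}=\emptyset$. Let $\alpha_j$ and $\rho_j$ be the averages of $\Delta(y|X)$ and $\Delta(y|X,O_t)$ over the candidates $y$ in layer $j$.

Every $o_s$ with $s\le t$ is feasible in (1). Averaging over layer $j$ and using submodularity,
$$c_{s,t}+\epsilon_j\Delta(o_s|X,Y_j,O_s)\le\alpha_j+\frac{\epsilon_j}b\Delta(Y_j|X,Y_{j+1}).\tag{15}$$
The numbers $\phi_s=\Delta(Y_j|X,O_s)$ are nonnegative and nondecreasing in $s$, and
$$\Delta(o_s|X,Y_j,O_s)=c_{s,t}-(\phi_s-\phi_{s-1}).$$
Multiply (15) by $p_{s,t}(\epsilon_j)$ and sum over $s$. By (14),
$$(1+\epsilon_j)\sum_{s\le t}p_{s,t}(\epsilon_j)c_{s,t}\le\alpha_j+\frac{\epsilon_j}b\Delta(Y_j|X,Y_{j+1})+\epsilon_j\theta_t(\epsilon_j)\Delta(Y_j|X,O_t).\tag{16}$$

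*All layers.* Submodularity gives $\Delta(Y_j|X,O_t)\le b\sum_{i\ge j}\rho_i$. Also $b\le1+(n-t)/16$ implies $b\,\epsilon_j\theta_t(\epsilon_j)\le1/8$. Multiply (16) by $\nu_j$ and sum over $j$. Because $\nu_j\epsilon_j=\eta$ for every $j$, the middle terms telescope:
$$\sum_{s\le t}W_{s,t}c_{s,t}\le\sum_j\nu_j\alpha_j+\frac\eta b\Delta(Y_1|X)+\frac18\sum_i\rho_i\sum_{j\le i}\nu_j.$$
We have $\Delta(Y_1|X)\le\Delta(O_t|X)+\Delta(Y_1|X,O_t)\le D_t+b\sum_i\rho_i$. In addition, $\eta\le\nu_i/8$, $\sum_{j\le i}\nu_j\le2\nu_i$, and $\sum_i\nu_i\rho_i\le\mathbb E[r_t|X]$. Hence
$$\sum_{s\le t}W_{s,t}c_{s,t}\le\sum_j\nu_j\alpha_j+\frac\eta bD_t+\tfrac38\mathbb E[r_t|X].\tag{17}$$

Finally, let $\alpha_0$ be the maximum of $\Delta(\cdot|X)$ over $(S_{1:t})^k$. Then $c_{t,t}\le\alpha_0$, and $\mathbb E[g_t|X]=\frac34\alpha_0+\sum_{j\ge1}\nu_j\alpha_j\le\alpha_0$. Therefore
$$(\tfrac34-M)c_{t,t}+\sum_{j\ge1}\nu_j\alpha_j\le(1-M)\,\mathbb E[g_t|X].$$
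Adding this to (17) and taking expectations proves (7). ∎

### B. Proof for Lemma 2

Let $\kappa=2\ln(1/\varepsilon)+5$, $\zeta=p/(2\kappa)\le\varepsilon/3$, and $z=1+\zeta$. If $d+1\le1/\varepsilon$, then $z^d\le2$ and $\Phi(d)\le1/(d+1)$. For larger $d$, we have $\Phi(d)\le2\varepsilon(1+\varepsilon)^{-d-1}$. Thus
$$\sum_{d\ge0}z^d\Phi(d)\le2\big(1+\ln(1/\varepsilon)\big)+\frac{2\varepsilon}{\varepsilon-\zeta}\le\kappa.$$
A gap therefore satisfies $\mathbb Ez^{\rm gap}=1+\zeta\sum_dz^d\Phi(d)\le1+p/2$, and so
$$\mathbb Ez^{\max B-1}=\frac p{1-q\,\mathbb Ez^{\rm gap}}\le2.$$
Markov's inequality gives $\Pr(\max B>H)\le2z^{-H}$. Take $H=\lceil\ln(2/\varepsilon)/\ln z\rceil$. ∎

### C. Proof for Lemma 3

Write $\gamma=\gamma_i$, $a=a_i$ and $J=J_i$. Set
$$\ell=4T-1,\qquad\beta=\gamma_i-\gamma_{i-1}=\frac1{16T(T+1)},\qquad y=\beta(\ell+1)=\frac1{4(T+1)}.$$
For $0\le b\le\ell$, let $w_b=(1-\gamma)\Pr(J>b)+\beta$. By (12), $\sum_bw_b=\gamma$. Moreover,
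$$\sum_bb\,w_b=(1-\gamma)\max(a,0)+\frac{1-5y}2\le\gamma(1+a).\tag{18}$$
For $a\ge0$ this follows from $\gamma\ge1/2$. For $a<0$ we also use $|a|\le2y$, which follows from (12).

For independent draws $u_1,u_2,\ldots\sim\mu$, let $G_b=\mathbb Eg(u_{1:b})$ and $F_b=\mathbb Eg(u_{1:b}\cup O)$. Choose $\mu$ to maximize $\sum_{b<\ell}w_bG_{b+1}/(b+1)$. The derivative of this objective toward the point mass at $o$ is nonpositive, so
$$\sum_{b<\ell}w_b\big(\mathbb Eg(u_{1:b}\cup o)-G_b\big)\le\sum_{b<\ell}w_b(G_{b+1}-G_b)=(1-\gamma)\mathbb EG_J+\beta G_\ell.$$

Monotonicity and submodularity give $g(o\cup O)\le F_b+\mathbb Eg(u_{1:b}\cup o)-G_b$ and $G_\ell\le F_\ell$. Since $\sum_{b<\ell}w_b=\gamma_{i-1}$ and $w_\ell=\beta$, we obtain
$$\gamma_{i-1}\,g(o\cup O)\le\sum_{b\le\ell}w_bF_b+(1-\gamma)\mathbb EG_J.$$

The draws are identically distributed and $g$ is monotone submodular, so the piecewise linear interpolation of $F_b$ is concave and nondecreasing. Its value at $1+a$ is $\mathbb EF_J$. Jensen's inequality and (18) now give $\sum_bw_bF_b\le\gamma\,\mathbb EF_J$, which proves the lemma. ∎
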